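\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ME}{\texttt{ME}}
\newcommand{\RME}{\texttt{RME}}
\newcommand{\GRQ}{\texttt{GRQ}}
\newcommand{\OPS}{\texttt{OPS}}
\newcommand{\OPT}{\texttt{OPT}}

\title{A Counting Proof for Scheduling Weighted Packets\\ with Deadlines in a Bounded Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic problem in Quality-of-Service buffer management is to forward weighted packets by their deadlines through a queue of capacity $b$. Li's main theorem on this problem states that the deterministic memoryless algorithm \ME{} is strictly $3$-competitive. We give a short, self-contained proof of this theorem, for the same algorithm and every $b$. The proof fixes a weight threshold and counts packets in each interval during which the queue holds a packet of at least that weight. It needs no potential function, no mapping between packets and no modification of the adversary.

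The method has further consequences. If the queue is kept free of gaps, as Li describes it, a finer count proves Li's bound $\phi^2\approx2.618$ for the randomized algorithm \RME{} and lowers the bound for \ME{} to $5/2$, which is tight for $b\ge4$. We also obtain a two-paragraph proof that Fung's algorithm \GRQ, with a fixed tie-breaking order, is $2$-competitive.
\end{abstract}

\section{Introduction}

A router that receives more traffic than it can forward has to choose which packets to lose. Quality-of-Service (QoS) buffer management models this choice by giving each packet a weight and a deadline. In the \emph{bounded-delay model}~\cite{H01,K04}, the router has unlimited storage. In the \emph{finite queue model} of Li~\cite{L08}, storage is limited too, so a packet can be lost long before its deadline.

An online algorithm learns of a packet only when the packet arrives. It is \emph{strictly $k$-competitive} if, on every input, the optimal offline gain is at most $k$ times its own (expected) gain. Dropping the word ``strictly'' allows an additive constant. The main theorem of~\cite{L08} is that an algorithm called \ME{} is strictly $3$-competitive. The purpose of this paper is to prove that theorem by a direct count.

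\subsection{Problem setting.}

The input is a finite sequence of packets. Packet $p$ has an integer release time $r_p\ge1$, an integer deadline $d_p\ge r_p$ and a weight $w_p\ge0$. Step $t$ consists of the arrivals of the packets released at $t$, followed by the delivery of at most one stored packet. The queue never stores more than $b$ packets. A packet may be dropped at any time, and is then lost for good. Sending $p$ by step $d_p$ gains $w_p$.

We fix an optimal offline schedule \OPT, which obeys the same rules. The name of an algorithm also denotes its total gain, and $\phi=(1+\sqrt5)/2$.

\subsection{Related work.}

For the bounded-delay model, the greedy algorithm is $2$-competitive~\cite{H01,K04} and the optimal deterministic ratio is $\phi$~\cite{H01,V18}. Azar and Levy~\cite{AL06} gave a $9.82$-competitive algorithm for several bounded queues. Goldwasser~\cite{G10} surveys the area.

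For one bounded queue, Li~\cite{L08} introduced \ME{} and its randomized variant \RME, with the bounds $3$ and $\phi^2$. That analysis maps packets of the online queue to packets of the adversary's queue and edits the adversary's packets as the run proceeds. It checks three invariants through the arrivals and through five delivery cases, three of which have subcases.

Fung~\cite{F09} then showed that a different algorithm, \GRQ, is $2$-competitive. Fung's proof uses three kinds of charges, one of which is placed by an induction over time. Li~\cite{L09} gave another analysis of \GRQ, following Kimbrel~\cite{Ki04}, in which a potential depending on both queues is checked event by event. These two are the simplest earlier arguments for the model that we know, and neither treats \ME.

Our tools are familiar ones. Splitting the weights at a threshold is the idea behind the zero-one principle of Azar and Richter~\cite{AR04}. That principle does not itself apply to \ME, whose decisions depend on ratios of weights. Cutting time into intervals in which the queue is loaded is standard for FIFO queues; see, for example,~\cite{K04}. Fung's proof already bounds separately the packets that \OPT{} sends within a time window and those it still holds afterwards.

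\subsection{Our contributions.}

\begin{enumerate}
\item We prove Li's main theorem in full (Section~\ref{sec:me}). When an arrival causes a loss, we blame the arriving packet, whichever packet is actually dropped. As a result, the proof follows a single counter of the online queue. About \OPT{} it uses only feasibility.
\item For the gap-free queue (Remark~\ref{rem:gaps}), we refine the count. This proves the bound $\phi^2$ for \RME{} and gives the exact ratio of \ME{} for $b\ge4$ (Section~\ref{sec:rme}).
\item We apply the count to \GRQ{} with a fixed tie-breaking order (Section~\ref{sec:grq}). This allows a direct comparison with the proofs in~\cite{F09,L09}.
\end{enumerate}

Table~\ref{tbl} lists the bounds. Section~\ref{sec:me} does not depend on the later sections, and none of our proofs relies on a result from the literature.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
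\hline
Algorithm & Earlier bound & Proved here & Convention used\\ \hline\hline
\ME & $3$ \cite{L08} & $3$ & none\\
\ME & $3$ \cite{L08} & $5/2$, tight for $b\ge4$ & gap-free queue\\
\RME & $\phi^2$ \cite{L08} & $\phi^2$ & gap-free queue\\
\GRQ & $2$ \cite{F09,L09} & $2$ & fixed tie-breaking order\\ \hline
\end{tabular}
\caption{Upper bounds on the competitive ratio in the finite queue model.}
\label{tbl}
\end{table}

\section{Algorithm \ME{} and Its Analysis}
\label{sec:me}

\subsection{Intuitions behind the analysis.}

\ME{} reserves a time step for every packet it stores. Consider only the packets above some weight. An arrival fails to increase their number in the queue only if they fill the queue, or if they have reserved every step up to the newcomer's deadline. In the first case, \ME{} holds as many of them as \OPT{} can hold. In the second case, \OPT{} can send the newcomer only in a step that \ME{} has reserved.

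The one complication is that \ME{} may use up two reservations in a single step, by sending one packet and letting another expire. Each such expiry gives \OPT{} at most one extra step.

\subsection{Algorithm \ME.}

We recall the algorithm from~\cite{L08}. It has a parameter $\alpha\ge1$. The queue has slots $0,\dots,b-1$, and in step $t$ the packet $q$ in slot $i$ has \emph{virtual deadline} $t_q=t+i$. Arrivals are handled one at a time.

\begin{description}
\item[Arrival of $p$ in step $t$.] Set $t_p=d_p$ and do the following.
\begin{enumerate}
\item (Procedure \OPS.) Clear the slots, and go through $p$ and the stored packets from heaviest to lightest. Packet $q$ tries the slots $\min\{t_q-t,\,b-1\},\dots,1,0$ in this order and takes the first free one. If none is free, $q$ is dropped.
\item Sort the survivors by virtual deadline, place them in slots $0,1,\dots$, and reset their virtual deadlines to match their slots.
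\end{enumerate}
\item[Delivery in step $t$.] If the queue is nonempty, let $e$ be the packet with the earliest virtual deadline and let $h$ be a heaviest packet. Send $e$ if $w_e\ge w_h/\alpha$, and send $h$ otherwise. An unsent packet with virtual deadline $t$ \emph{expires}; only $e$ can do so. The other packets keep their order and begin step $t+1$ in slots $0,1,\dots$.
\end{description}

The tie-breaking rules of~\cite{L08} play no role below. Sorting a feasible schedule by deadline and removing its idle steps keeps it feasible. Hence virtual deadlines never increase, and every packet that is sent meets its real deadline.

\begin{remark}
\label{rem:gaps}
The queue above is \emph{gap-free}: the occupied slots always form an initial segment, as stated in~\cite[Remark~1]{L08}. The pseudocode of~\cite{L08} is less explicit about when gaps are closed. The proof of Theorem~\ref{thm:me} does not depend on this point. It uses only that, in step $t$, the stored packets have distinct virtual deadlines in $[t,\,t+b-1]$.
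\end{remark}

Let $\delta_p=\min\{d_p-r_p,\,b-1\}$, and call the slots $0,\dots,\delta_p$ the \emph{window} of $p$.

\begin{lemma}
\label{lem:arrival}
If the window of $p$ has an empty slot when $p$ arrives, then nothing is dropped. Otherwise exactly one packet is dropped, and it is a lightest one among $p$ and the packets in its window.
\end{lemma}

\begin{proof}
In \OPS, each slot goes to a heaviest packet that tries it, and any other packet that tries it moves one slot down. Inspect the slots from the top. A slot above $\delta_p$ is tried only by its previous occupant. Slot $\delta_p$ is tried by $p$ and by its previous occupant, if any. The loser moves down and meets the previous occupant of the next slot, and so on. This chain stops at the first slot that was empty. If there is no such slot, the packet that loses slot $0$ is a lightest packet of the chain.
\end{proof}

\subsection{Analysis of \ME.}

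\begin{theorem}[{Li~\cite[Theorem~2.1]{L08}}]
\label{thm:me}
For every capacity $b$, algorithm \ME{} with $\alpha=2$ is strictly $3$-competitive.
\end{theorem}

Let $h_t$ be the largest weight in the queue just before the delivery in step $t$. Let $s_t$ be the weight sent in that step, and let $x_t$ be the weight that expires. Each is $0$ if there is no such packet. We show that
\begin{equation}
\label{eq:main}
\OPT\ \le\ \sum_t\,(h_t+s_t+2x_t).
\end{equation}
The theorem follows at once. If \ME{} sends $e$, then $h_t\le2s_t$ and $x_t=0$. Otherwise $h_t=s_t$ and $2x_t\le s_t$. In both cases, the $t$-th term is at most $3s_t$.

\begin{proof}[Proof of~\eqref{eq:main}]
Fix $\theta>0$. Call a packet \emph{heavy} if its weight is at least $\theta$, and let $N$ be the current number of heavy packets in the online queue. Call a heavy packet \emph{blocked} if, when it arrives, every slot of its window holds a heavy packet. By Lemma~\ref{lem:arrival}, an unblocked heavy arrival raises $N$ by one, and every other arrival leaves $N$ unchanged.

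A \emph{busy interval} is a maximal interval $I=[u,v]$ of steps with $h_t\ge\theta$. Since arrivals never lower $N$, every heavy packet is released in a busy interval, and $N=0$ at the start of step $u$ and at the end of step $v$. Put
\[
a=\#\{t\in I: s_t\ge\theta\},\qquad c=\#\{t\in I: x_t\ge\theta\}.
\]
The deliveries in $I$ lower $N$ by $a+c$ in total. So exactly $a+c$ unblocked heavy packets are released in $I$.

Consider the heavy packets that are released in $I$ and sent by \OPT. At most $|I|+c$ of them are sent by step $v+c$. We claim that at most $a+c$ are sent later.

\begin{itemize}
\item Suppose that $N$ reaches $b$ during $I$. Then $b\le a+c$. The packets in question are all in \OPT's queue at the end of step $v$, so there are at most $b$ of them.
\item Suppose that $N<b$ throughout $I$. A blocked packet $p$ released in $I$ then has $\delta_p=d_p-r_p$, so it finds $N\ge d_p-r_p+1$. The deliveries in steps $r_p,\dots,v$ bring $N$ to zero, and they lower it by at most $(v-r_p+1)+c$. Hence $d_p\le v+c$. Only the $a+c$ unblocked packets can be sent later.
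\end{itemize}

Thus \OPT{} sends at most $|I|+a+2c$ heavy packets released in $I$. Summing over the busy intervals gives
\[
\#\{p\text{ sent by }\OPT: w_p\ge\theta\}\ \le\ \#\{t:h_t\ge\theta\}+\#\{t:s_t\ge\theta\}+2\,\#\{t:x_t\ge\theta\}.
\]
Integrate over $\theta>0$. Since $\int_0^\infty\#\{i:z_i\ge\theta\}\,d\theta=\sum_i z_i$ for non-negative numbers $z_i$, the result is~\eqref{eq:main}.
\end{proof}

This completes the proof of the main theorem.

\section{Algorithm \RME{} and Its Analysis}
\label{sec:rme}

Throughout this section, the queue is gap-free.

\subsection{Algorithm \RME.}

Li's randomized algorithm differs from \ME{} only in the choice between $e$ and $h$. If $w_e\ge w_h/\phi$, it sends $e$. Otherwise it sends $e$ with probability $\phi^{-2}$ and $h$ with probability $1-\phi^{-2}=\phi^{-1}$.

\subsection{Analysis of \RME.}

\begin{theorem}[{Li~\cite[Section~3]{L08}}]
\label{thm:rme}
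For every $b$, algorithm \RME{} with a gap-free queue is strictly $\phi^2$-competitive.
\end{theorem}

One case of the proof in~\cite{L08} ends by bounding $(2+2/\phi+2\phi)/(\phi+1/\phi)$ by $\phi^2$, but this quotient is about $2.894$. The argument below confirms that the theorem holds as stated.

We first sharpen~\eqref{eq:main}. Let $e_t$ be the weight in slot $0$ just before the delivery in step $t$, or $0$ if the queue is empty.

\begin{lemma}
\label{lem:fine}
Consider any run with a gap-free queue that follows \ME, except that each delivery chooses arbitrarily between $e$ and $h$. Then
\[
\OPT\ \le\ \sum_t M_t,\qquad\text{where } M_t=\max\{h_t,\ e_t+s_t+2x_t\}.
\]
\end{lemma}

\begin{proof}
Fix $\theta>0$ and keep the terminology of the proof of~\eqref{eq:main}. Write $[z]$ for $1$ if $z\ge\theta$ and for $0$ otherwise. Let $K$ be the largest number such that slots $0,\dots,K-1$ all hold heavy packets.

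An arrival $p$ never lowers $K$, by Lemma~\ref{lem:arrival}. Indeed, if $\delta_p<K$, then the window of $p$ is refilled with heavy packets and the later slots are unchanged. If $\delta_p\ge K$, then no heavy packet is dropped and $p$ is sorted behind the first $K$ packets. The delivery in step $t$ lowers $K$ by at most $1+[x_t]$, because gaps are closed.

Fix a busy interval $I$. Call a step \emph{full} if $N=b$ just before its delivery. Call a step of $I$ \emph{early} if a later step of $I$ is full, and let $J$ consist of the other steps of $I$. Call a heavy packet released in $I$ \emph{fresh} if it is released after every full step of $I$. Let $b'=b$ if $I$ has a full step, and $b'=0$ otherwise. We count the heavy packets released in $I$ and sent by \OPT{} in three groups.

\begin{enumerate}
\item \emph{Packets that are not fresh.} Each is sent in an early step or is in \OPT's queue just before the delivery of the last full step. There are at most $|I\setminus J|+b'$ of them.

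\item \emph{Fresh unblocked packets.} The fresh unblocked arrivals and the deliveries in $J$ together take $N$ from $b'$ to $0$. So the number of these arrivals is $\sum_{t\in J}([s_t]+[x_t])-b'$.

\item \emph{Fresh blocked packets.} Such a packet $p$ arrives in a step that is not full, so it finds $K\ge d_p-r_p+1$. In particular, $r_p$ lies in a maximal interval $R=[u',v']\subseteq J$ of steps with $e_t\ge\theta$. By maximality, $K=0$ at the end of step $v'$. Hence $d_p\le v'+\sum_{t\in R}[x_t]$, and \OPT{} sends at most $|R|+\sum_{t\in R}[x_t]$ such packets released in $R$. The total over all $R$ is at most $\sum_{t\in J}([e_t]+[x_t])$.
\end{enumerate}

Adding up, \OPT{} sends at most $\sum_t g_t(\theta)$ heavy packets. Here $g_t(\theta)=1$ if step $t$ is early for the threshold $\theta$, and $g_t(\theta)=[e_t]+[s_t]+2[x_t]$ otherwise.

A step that is early for one threshold is early for all smaller ones. So there is a $\lambda\in[0,h_t]$ such that $t$ is early for $\theta<\lambda$ and is not early for $\theta>\lambda$. With $z^+=\max\{z,0\}$, we get
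\[
\int_0^\infty g_t(\theta)\,d\theta=\lambda+(e_t-\lambda)^++(s_t-\lambda)^++2(x_t-\lambda)^+ .
\]
The right side is convex in $\lambda$. It equals $e_t+s_t+2x_t$ at $\lambda=0$ and $h_t$ at $\lambda=h_t$, so it is at most $M_t$.
\end{proof}

Note that
\begin{equation}
\label{eq:M}
M_t=\max\{h_t,2e_t\}\ \text{ if $e$ is sent},\qquad M_t=h_t+3e_t\ \text{ if $h\ne e$ is sent}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rme}]
Lemma~\ref{lem:fine} holds for every outcome of the random choices, so it suffices to show that $\mathbf E(M_t-\phi^2s_t)\le0$ for each $t$. Condition on the run up to the delivery in step $t$. This fixes $e_t$ and $h_t$.

If $e_t\ge h_t/\phi$, then $M_t=2e_t=2s_t$. Otherwise, by~\eqref{eq:M}, the conditional expectation of $M_t-\phi^2s_t$ is
\[
\phi^{-2}\max\{h_t,2e_t\}+\phi^{-1}(h_t+3e_t)-(e_t+\phi h_t).
\]
This expression is convex in $e_t$. At $e_t=0$ it equals $(1-\phi)h_t\le0$. At $e_t=h_t/\phi$ it equals $(2+3\phi-\phi^4)\,h_t/\phi^3=0$. It is therefore non-positive in between.
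\end{proof}

The lemma also determines the ratio of \ME. We write $(w,d)$ for a packet of weight $w$ and deadline $d$.

\begin{example}
\label{ex:tight}
Let $b\ge4$, $\alpha=2$ and $0<\epsilon<1$. In step $1$, release $(1,4)$, $(2+\epsilon,4)$, $(1-\epsilon,1)$ and $(1-\epsilon,2)$, in this order. \ME{} puts the first two packets in slots $0$ and $1$ and drops the other two. It sends the second packet, and the first expires. So \ME{} gains $2+\epsilon$, while \OPT{} sends all four packets and gains $5-\epsilon$.
\end{example}

\begin{corollary}
With a gap-free queue and $\alpha=2$, algorithm \ME{} is strictly $5/2$-competitive. For $b\ge4$, it is not $k$-competitive for any $k<5/2$.
\end{corollary}

\begin{proof}
By~\eqref{eq:M}, we have $M_t=2s_t$ when \ME{} sends $e$, and $M_t\le s_t+\frac32s_t$ otherwise. Lemma~\ref{lem:fine} gives the upper bound. For the lower bound, take $\epsilon$ small and repeat Example~\ref{ex:tight} every four steps.
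\end{proof}

\section{Algorithm \GRQ{} and Its Analysis}
\label{sec:grq}

\subsection{Algorithm \GRQ.}

Fung's algorithm~\cite{F09} uses no virtual deadlines. When packets arrive in step $t$, singly or as a batch, it scans them together with the stored packets from heaviest to lightest. We break ties by a fixed order, such as the order of arrival. Packet $p$ is kept if fewer than $\min\{b,\,d_p-t+1\}$ packets have been kept so far in the scan, and is dropped otherwise. Each delivery sends the first stored packet in the scan order.

\subsection{Analysis of \GRQ.}

\begin{theorem}[Fung~\cite{F09}]
For every $b$, algorithm \GRQ{} with a fixed tie-breaking order is strictly $2$-competitive.
\end{theorem}

\begin{proof}
Fix $\theta>0$, and define heavy packets, $N$ and busy intervals as before. In step $t$, the stored packets $q_0,q_1,\dots$, listed in scan order, satisfy $d_{q_i}\ge t+i$: a scan establishes this and a delivery preserves it. So nothing expires. Moreover, by induction on $i$, a scan has kept at least $i+1$ packets once it has passed $q_i$. So a scan never lowers $N$.

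In a busy interval $I=[u,v]$, \GRQ{} sends $|I|$ heavy packets. Of the heavy packets released in $I$, \OPT{} sends at most $|I|$ during $I$. We claim that it sends at most $|I|$ afterwards. If $|I|\ge b$, this follows from the capacity of its queue. Suppose that $|I|<b$. If \GRQ{} drops a heavy packet $p$ in step $t\in I$, then after that scan
\[
\min\{b,\,d_p-t+1\}\le N\le v-t+1<b,
\]
so $d_p\le v$. Hence the packets in question are among the $|I|$ that \GRQ{} sends in $I$. This proves the claim. Now sum over the busy intervals and integrate over $\theta$.
\end{proof}

\section{Conclusions and Open Problems}

Li's bound of $3$ for \ME{} follows from inequality~\eqref{eq:main}, which is proved by counting heavy packets in one busy interval. The same method handles \GRQ{} and, for the gap-free queue, gives the bound for \RME{} and the exact ratio $5/2$ of \ME{} when $b\ge4$.

As far as we know, the best deterministic ratio for the finite queue model with arbitrary $b$ is still only known to lie in $[\phi,2]$. It would also be interesting to find a comparable count for the model with several queues~\cite{AL06}, where one counter no longer shows whether a given queue is full.

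\begin{thebibliography}{10}

\bibitem{AL06}
Y.~Azar and N.~Levy.
Multiplexing packets with arbitrary deadlines in bounded buffers.
In \emph{Proc.\ 10th SWAT}, LNCS 4059, pages 5--16, 2006.

\bibitem{AR04}
Y.~Azar and Y.~Richter.
The zero-one principle for switching networks.
In \emph{Proc.\ 36th STOC}, pages 64--71, 2004.

\bibitem{F09}
S.~P.~Y. Fung.
Bounded delay packet scheduling in a bounded buffer.
arXiv:0907.2741, 2009.

\bibitem{G10}
M.~H. Goldwasser.
A survey of buffer management policies for packet switches.
\emph{ACM SIGACT News}, 41(1):100--128, 2010.

\bibitem{H01}
B.~Hajek.
On the competitiveness of on-line scheduling of unit-length packets with hard deadlines in slotted time.
In \emph{Proc.\ CISS}, pages 434--438, 2001.

\bibitem{K04}
A.~Kesselman, Z.~Lotker, Y.~Mansour, B.~Patt-Shamir, B.~Schieber, and M.~Sviridenko.
Buffer overflow management in QoS switches.
\emph{SIAM Journal on Computing}, 33(3):563--583, 2004.

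\bibitem{Ki04}
T.~Kimbrel.
A simple proof of the 2-competitiveness of the greedy FIFO buffering algorithm.
Technical Report RC23272, IBM Research, 2004.

\bibitem{L08}
F.~Li.
Algorithms for scheduling weighted packets with deadlines in a bounded queue.
arXiv:0807.2694, 2008. Appeared in part in \emph{Proc.\ 28th INFOCOM}, pages 1062--1070, 2009.

\bibitem{L09}
F.~Li.
Packet scheduling in a size-bounded buffer.
arXiv:0909.3637, 2009.

\bibitem{V18}
P.~Vesel\'y, M.~Chrobak, {\L}.~Je\.z, and J.~Sgall.
A $\phi$-competitive algorithm for scheduling packets with deadlines.
arXiv:1807.07177, 2018.

\end{thebibliography}

\end{document}
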